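# How Much Slack Is There in Rent Division?

Claude

*Autonomous unpublished manuscript*

## Abstract

The lexislack rule of Peters, Procaccia, and Zhu makes an envy-free rent division as robust as possible to errors in the valuations. We ask how much robustness it delivers on a random instance. For logit valuations the rule is exactly solvable: for every number $n$ of agents, its successive bottlenecks are distributed as the mergers of a Pólya urn whose colors coalesce. We deduce that the optimal slack is asymptotically exponential with mean $1/n$, and that a cycle of about $\sqrt n$ agents determines it. Most agents do far better. The fraction who prefer their own room by more than $s$ converges to the root $x\in(0,1]$ of $4\sqrt x-x^2=3e^{-s}$. We then show that lexislack asymptotically maximizes the probability of envy-freeness under every i.i.d. additive log-concave noise, without knowing its shape or scale. After rescaling, these limit theorems also hold for uniformly random valuations that sum to the rent.

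## 1 Introduction

An envy-free rent division can be fragile. If a tenant is almost indifferent between her room and another, a small mistake in her valuations makes her envious. Peters et al. [2022] therefore proposed the *lexislack* rule. It considers the amounts by which agents prefer their own rooms to the other rooms, and maximizes these amounts lexicographically, smallest first.

Table 1 gives an example. Call an agent's *margin* the amount by which she prefers her room to her second choice. Dana and Eli have similar tastes, and no rents give both a margin above 20. Lexislack gives each of them 20, which fixes the difference between their rents. It then treats them as a single block and balances that block against Farah, whose margin becomes 130.

| | Room 1 | Room 2 | Room 3 | Margin |
|---|---|---|---|---|
| Dana | **570** | 450 | 180 | 20 |
| Eli | 530 | **450** | 220 | 20 |
| Farah | 480 | 310 | **410** | 130 |
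| Lexislack rent | 500 | 400 | 300 | |

Table 1: An instance with total rent 1200. Assigned rooms are in bold.

In general, lexislack builds a hierarchy of such blocks. What does this hierarchy typically look like, and what margins result? The question seems difficult, since each stage is conditioned on the optimal room assignment and on all earlier stages.

Our main result answers it exactly for logit valuations, the standard random utility model. Put one ball for each agent in an urn, each of its own color. Draw and duplicate balls until a color repeats, merge the colors drawn, and start again. With a suitable clock, this process has the same law as the lexislack hierarchy, with time playing the role of slack (Theorem 3.1).

The urn lets us compute the margins (Theorems 4.2 and 4.3), and the limits carry over to uniformly random valuations that sum to the rent (Theorem 6.1). In that model, the smallest margin is about $1/n$ times the average rent, while the median margin tends to 15.1% of the average rent. For comparison, under logit valuations Spliddit's maximin rule gives a positive margin to only $1+\frac12+\dots+\frac1n$ agents in expectation.

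Peters et al. also studied the allocation most likely to stay envy-free under random noise. They showed that finding it from samples is NP-hard, and observed in experiments that lexislack does about as well. We prove a large-$n$ counterpart of this observation (Theorem 5.1). A typical instance has a sharp noise threshold. Below it, lexislack is envy-free with probability close to 1. Above it, every allocation is envy-free with probability close to 0.

**Related Work**

Once rooms are assigned, lexislack is an instance of graph balancing. Its characterization by cycles and its computation by contracting minimum mean cycles are known [Schneider and Schneider, 1991, Young et al., 1991, Rothblum et al., 1992]. For independent arc weights, Mathieu and Wilson [2013] and Ding et al. [2015] analyze the minimum mean cycle, which is the first contraction. Our arc weights are dependent, and we find the joint law of all contractions.

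Exact results on random assignment mostly concern the optimal value [Aldous, 2001, Linusson and Wästlund, 2004, Nair et al., 2005]. Chatterjee and Ray [2024] study approximate stability of the optimum. Closest to our method is Mordant [2026], who proves a central limit theorem by changing variables from uniform costs to dual prices and a rooted tree of tight constraints. Lemma A.1 is a version of his change of variables. For lexislack we replace the tree by a hierarchy of cycles, and we add auxiliary Poisson points that make the resulting law Markovian.

Dickerson et al. [2014] initiated the asymptotic study of envy-freeness with random valuations. Recent papers treat several apartments [Procaccia et al., 2024], noisy values for indivisible goods [Dang et al., 2026], and minimum subsidies [Wu, 2026]. With one good per agent, minimum subsidies correspond to the maximin rule [Alkan et al., 1991, Gal et al., 2017], which serves here only as a benchmark. We know of no earlier distributional result for lexislack.

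## 2 Preliminaries: Random Rent Division

There are agents $N=[n]$, with $n\ge2$, and $n$ rooms. Agent $i$ values room $r$ at $v_{ir}\in\mathbb R$. An *allocation* $(\sigma,p)$ consists of a bijection from agents to rooms and a vector of rents. Agent $i$ gets utility $u_i=v_{i\sigma(i)}-p_{\sigma(i)}$. Put
$$\Delta_{ij}=u_i-(v_{i\sigma(j)}-p_{\sigma(j)}).$$
For $i\ne j$ we call $(i,j)$ an *arc* and $\Delta_{ij}$ its *slack*. The *margin* of $i$ is $\min_{j\neq i}\Delta_{ij}$. The slack of an allocation is its smallest margin, and the allocation is *envy-free* if this is nonnegative. Adding a constant to all rents changes no slack. We therefore identify price vectors that differ by a constant and ignore the total rent.

Envy-free allocations exist, and their assignments maximize the welfare $\sum_i v_{i\sigma(i)}$ [see Peters et al., 2022, Theorem 2.1]. A *maxislack* allocation has the largest possible slack, denoted $s^*$. The *lexislack* allocation lexicographically maximizes the increasingly sorted list of arc slacks. The *maximin* allocation maximizes $\min_i u_i$ among envy-free allocations with a given total rent.

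Let $\Gamma_s$ be the digraph of arcs with slack at most $s$, and let $|\Gamma_s|$ be its number of arcs. Prices are *$T$-balanced* if, for every real $s\le T$, each arc of $\Gamma_s$ lies on a directed cycle of $\Gamma_s$. We need a truncated form of the known characterization of balancing.

**Lemma 2.1.** *Fix the assignment. (a) Lexislack prices are $\infty$-balanced. (b) Any two $T$-balanced price vectors have the same $\Gamma_s$ for all $s\le T$.*

*Proof.* (a) Suppose $(i,j)\in\Gamma_s$ is on no cycle. The set $U$ reachable from $j$ in $\Gamma_s$ does not contain $i$. Slightly raise the rents of all agents in $U$. The slack of $(i,j)$ increases. Only arcs leaving $U$ lose slack, and these stay above $s$. This is a lexicographic improvement.

(b) Suppose not. Among arcs whose slacks under $p$ and $p'$ differ, choose $e$ minimizing the smaller of the two slacks, say $s=\Delta_e(p)<\Delta_e(p')$. Then $s\le T$, so $e$ lies on a cycle of $\Gamma_s(p)$. The total slack of a cycle does not depend on prices. Hence some arc $f$ of this cycle has $\Delta_f(p')<\Delta_f(p)\le s$, contradicting the choice of $e$. ∎

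Unless stated otherwise, $\Gamma_s$ now refers to lexislack. Let $\Pi_s$ be the partition of $N$ into its strongly connected components. We call $(\Pi_s)_{s\ge0}$ the *lexislack hierarchy*. Agent $i$ has margin greater than $s$ exactly when $\{i\}\in\Pi_s$.

In the *logit model* [McFadden, 1974], the $v_{ir}$ are independent with $\Pr[v_{ir}\le y]=\exp(-e^{-y})$. One may add an arbitrary common quality to each room, since the rents absorb it. We use this model until Section 6.

The optimal assignment is almost surely unique, and we relabel the rooms to make it the identity. On the region where the identity is optimal, the relabeled profile has $n!$ times the original density. Define
$$a_i=e^{-u_i}\sum_r e^{-p_r},\qquad b_j=e^{-p_j}\Big/\sum_r e^{-p_r}.$$
For a vector $y$ and $I\subseteq N$, write $y_I=\sum_{i\in I}y_i$. Thus $b_N=1$. With $p_n=0$ and $db=db_1\cdots db_{n-1}$, we have
$$du\,dp=\frac{da\,db}{\prod_i a_ib_i}.\tag{1}$$
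For fixed $u,p,t$, a logit value
$$\text{is below }u_i+p_j-t\text{ with probability }e^{-a_ib_je^t},\text{ and has density }a_ib_je^t\,e^{-a_ib_je^t}\text{ there.}\tag{2}$$

## 3 The Lexislack Urn

The colors of our urn are the blocks of a partition of $N$. Initially there is one ball of each color $\{1\},\dots,\{n\}$. When the urn holds $W$ balls, an instantaneous *round* occurs at rate $W$:

1. Draw a uniformly random ball and put it back.
2. If its color is new in this round, add one more ball of that color and go to step 1.
3. Otherwise, merge all colors drawn in this round into their union, and stop.

The *size* of a round is the number of distinct colors drawn, which is also the number of balls added. A round of size 1 leaves the partition unchanged.

Let $w(I)$ be the number of balls of color $I$. For a set $S$ of $k$ colors, let $w(S)=\sum_{I\in S}w(I)$. Summing over the $k!$ orders of drawing, rounds with color set $S$ occur at rate
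$$W\cdot\frac{k!\prod_{I\in S}w(I)}{W(W+1)\cdots(W+k-1)}\cdot\frac{w(S)+k}{W+k}
=\frac{k!\,W!}{(W+k)!}\,(w(S)+k)\prod_{I\in S}w(I).\tag{3}$$

Let $W_s$, $C_s$, and $R_s$ count the balls, colors, and completed rounds at time $s$. A round of size $k$ adds $k$ balls and reduces the number of colors by $k-1$, so
$$W_s+C_s=2n+R_s.\tag{4}$$
Thus $2n+R_s$ is dominated by a rate-one Yule process started from $2n$ individuals, and the urn does not explode.

The urn almost surely reaches a single color. Indeed, while there are two or more colors, a round causes a merger with probability at least $2(W-1)/(W(W+1))$. Each failure adds only one ball, and these bounds have a divergent sum over $W$.

**Theorem 3.1.** *For every $n\ge2$, a logit profile and the urn can be coupled so that, almost surely:*

*(a) for every $s\ge0$, $\Pi_s$ is the partition into colors at time $s$;*

*(b) $|\Gamma_s|\le W_s-n$ whenever $C_s\ge2$;*

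*(c) $s^*>0$, and the arcs of $\Gamma_{s^*}$ form a single cycle.*

*Proof.* We compute the density of each possible hierarchy, insert rounds of size 1, and integrate out utilities and prices.

*Step 1: Schemes.* A *scheme* is a sequence of arc sets $E_1,\dots,E_m$ with partitions $P_0,\dots,P_m$, where $P_0$ consists of singletons and $P_m=\{N\}$. After the blocks of $P_{l-1}$ are contracted, $E_l$ must form a simple directed cycle of length at least 2. Merging the blocks on this cycle gives $P_l$.

Given levels $0<t_1<\dots<t_m$, put $t_{ii}=0$. For $i\neq j$, put $t_{ij}=t_l$, where $P_l$ is the first partition in which $i$ and $j$ share a block. Call the diagonal pairs and the arcs of the scheme *pinned*, and all other pairs *free*. A profile *follows* the scheme if, for some $u,p,t$,
$$v_{ij}=u_i+p_j-t_{ij}\ \text{ for pinned pairs},\qquad v_{ij}<u_i+p_j-t_{ij}\ \text{ for free pairs}.$$

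In that case all arc slacks are positive, so the identity is the unique optimal assignment. The ends of any arc $(i,j)$ are strongly connected by pinned arcs of slack at most $t_{ij}\le\Delta_{ij}$. So $p$ is $\infty$-balanced, and by Lemma 2.1 it is the lexislack price vector. The hierarchy jumps to $P_l$ at level $t_l$, and (c) holds.

In particular, the profile determines the scheme and its parameters, so different schemes describe disjoint events. Step 4 will show that these events have total probability 1.

*Step 2: The density of a scheme.* Fix $p_n=0$. Since $\sum_l(|E_l|-1)=n-1$, there are $2n-1+m$ pinned values. They are linear functions of the $2n-1+m$ parameters $(u,p,t)$. We claim that this map has absolute determinant $\prod_l|E_l|$.

For $(i,j)\in E_l$, replace $v_{ij}$ by $v_{ii}-v_{ij}=p_i-p_j+t_l$. Now $u_i$ appears only in $v_{ii}$, with coefficient 1. Deleting one arc from each $E_l$ leaves a spanning tree, if directions are ignored. The differences $d_e=p_i-p_j$ along its arcs $e=(i,j)$ are unimodular coordinates for $p$.

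Price differences inside a block of $P_{l-1}$ involve only coordinates from $E_1,\dots,E_{l-1}$. Up to such terms, the expressions belonging to $E_l$ are $d_e+t_l$ for its retained arcs, and $t_l-\sum_e d_e$ for its deleted arc. The matrix is therefore block triangular, and its $l$th block has determinant $|E_l|$. This proves the claim.

Integrate out the free values using (2), and apply (1). The scheme and its parameters $(a,b,t)$ have density
$$n!\,\exp\Big(-\sum_{i,j}a_ib_je^{t_{ij}}\Big)\prod_{l=1}^m\Big(|E_l|\prod_{(i,j)\in E_l}a_ib_je^{t_l}\Big).\tag{5}$$

*Step 3: Inserting rounds of size 1.* Condition on the scheme and on $(a,b,t)$. By (2), the slacks of free pairs are independent. Each such $\Delta_{ij}$ is distributed as the first point of a Poisson process of intensity $a_ib_je^s\,ds$ on $(t_{ij},\infty)$. Extend it to such a process. Give each pinned pair, including each diagonal pair, an independent process of the same form.

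Record each point $s<t_m$ of a pair $(i,j)$ as a round at time $s$ with color set $\{I\}$, where $I\in\Pi_s$ contains $i$ and $j$. Record each $E_l$ as a round at time $t_l$ whose color set consists of the blocks it merges. In time order, these records form a *transcript* $(S_1,s_1),\dots,(S_M,s_M)$, with $s_M=t_m$. Put $k_l=|S_l|$.

Every arc of $\Gamma_s$ is either pinned or the first point of its process. Hence
$$|\Gamma_s|\le\sum_{l:\,s_l\le s}k_l\qquad\text{for }s<s_M.\tag{6}$$

The inserted rounds of a block $I$ have intensity $a_Ib_Ie^s$. Their total mean, over all blocks and times, is $\sum_{i,j}a_ib_j(e^{s_M}-e^{t_{ij}})$. Multiplying (5) by their Poisson density therefore turns the exponential factor into $\exp(-a_Ne^{s_M})$.

Next, sum over the schemes that give the same transcript. A set $S$ of $k\ge2$ blocks has $(k-1)!$ cyclic orders, and each block supplies one tail and one head. A merger at time $s$ thus contributes $k!\,e^{ks}\prod_{I\in S}a_Ib_I$. For $k=1$, this expression is the intensity of an inserted round. So the transcript and $(a,b)$ have joint density
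$$n!\,F(a)F(b)\,e^{-a_Ne^{s_M}}\prod_{l=1}^M k_l!\,e^{k_ls_l},\qquad\text{where }F(y)=\prod_{l=1}^M\prod_{I\in S_l}y_I.\tag{7}$$

*Step 4: Integration.* Assign ball counts to the transcript as the urn would. Let $w_l$ denote the counts just before round $l$, and put
$$n_l=n+k_1+\dots+k_l,\qquad Q=\prod_{l=1}^M\prod_{I\in S_l}w_l(I).$$
We claim that
$$\int_{\mathbb R_+^n}F(y)e^{-y_N}\,dy=Q.\tag{8}$$

Start with independent standard exponentials $y_i$, and multiply their law by the factors of $F$, one round at a time. Suppose that before round $l$, under the normalized measure, the block sums $y_I$ are independent Gamma variables with shapes $w_l(I)$. Multiplying by $\prod_{I\in S_l}y_I$ multiplies the mass by $\prod_{I\in S_l}w_l(I)$ and raises each of these shapes by 1. The sum over the merged block then has shape $w_l(S_l)+k_l$, which is its new ball count. Induction gives (8).

The polynomial $F$ is homogeneous of degree $n_M-n$. By scaling, the integral over $a$ in (7) is $Qe^{-n_Ms_M}$. By radial integration of (8), the integral of $F(b)$ over the simplex is $Q/(n_M-1)!$.

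The color produced by each round other than the last is used again, with its count unchanged until that use. All initial counts are 1, and the last round produces $n_M$ balls. Therefore
$$n_MQ=\prod_{l=1}^M(w_l(S_l)+k_l).$$
Also, with $s_0=0$,
$$\sum_l k_ls_l-n_Ms_M=-\sum_l n_{l-1}(s_l-s_{l-1}).$$
Combining these identities, the density of the transcript is
$$\prod_{l=1}^M\left[\frac{k_l!\,n_{l-1}!}{n_l!}\,(w_l(S_l)+k_l)\prod_{I\in S_l}w_l(I)\right]e^{-n_{l-1}(s_l-s_{l-1})}.$$

By (3), this is the density of the urn's rounds up to the time when one color remains. That law has total mass 1, so almost every profile follows a scheme. Use the transcript as the urn's trajectory, and continue the urn independently afterwards. Step 1 gives (a) and (c), and (6) gives (b). ∎

As a check, take $n=2$. Then $s^*$ is half the absolute value of a sum of two independent standard logistic variables, so its density at zero is $2/3$. Formula (3) gives the same initial merger rate.

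## 4 Slack and Margins

Let $X_s$ be the number of colors with exactly one ball. For fixed $T$ and $k$, the Yule domination gives
$$\mathbb E R_s\le2n(e^s-1),\qquad \mathbb E W_T^k=O(n^k).\tag{9}$$
We need three further properties of the urn.

**Lemma 4.1.** *(a) From any state, the size $K$ of the next round satisfies $\Pr[K\ge k]\le e^{-k(k-1)/(2n)}$.*

*(b) $\mathbb E\sup_s(C_s-X_s)=O(\sqrt n)$.*

*(c) $e^sX_sW_s$ is a martingale.*

*Proof.* (a) Let $e_k$ be the $k$th elementary symmetric polynomial. There are at most $n$ colors, so Maclaurin's inequality gives
$$\Pr[K\ge k]=\frac{k!\,e_k(w)}{W(W+1)\cdots(W+k-1)}\le k!\,e_k(w/W)\le\prod_{j=0}^{k-1}\Big(1-\frac jn\Big).$$

(b) The quantity $C-X$ increases only when every color drawn in a round had just one ball, and then it increases by 1. After $r\ge1$ rounds we have $W\ge n+r$. So this event has probability at most
$$\sum_{k\ge1}\Big(\frac nW\Big)^k\frac{2k}W=\frac{2n}{(W-n)^2}\le\frac{2n}{r^2}.$$
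Finally, $1+\sum_{r\ge1}\min\{1,2n/r^2\}=O(\sqrt n)$.

(c) In an ordinary Pólya urn, which duplicates every draw, $X(W-1)$ is a martingale. Indeed, its expectation after one draw is $X(1-1/W)W$. A round runs this urn until a bounded stopping time, omits the last duplicate, and merges some colors. The last two operations do not affect $X$, since they involve only colors with at least two balls. Hence the values after the round satisfy $\mathbb E[X'W']=X(W-1)$. Rounds occur at rate $W$, so $XW$ has drift $-XW$. Integrability follows from (9). ∎

### 4.1 The Smallest Margin

Let $L$ be the length of the cycle $\Gamma_{s^*}$. Equivalently, $L$ is the number of agents with the smallest margin.

**Theorem 4.2.** *As $n\to\infty$, the pair $(ns^*,L^2/n)$ converges in distribution to a pair of independent standard exponentials. Moreover, $|\Gamma_{5s^*}|/\sqrt n$ is bounded in probability.*

*Proof.* The first round occurs after an exponential time of rate $n$. Its size $K$ is independent of that time, and
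$$\Pr[K\ge k]=\prod_{j=0}^{k-1}\frac{n-j}{n+j}\longrightarrow e^{-y^2}\qquad\text{when }k/\sqrt n\to y.$$
With probability $1-2/(n+1)$ this round is a merger, in which case its time is $s^*$ and its size is $L$.

For fixed $c$, (9) and Lemma 4.1(a) give $\mathbb E[W_{c/n}-n]=O(\sqrt n)$. By (4), $C_{c/n}\ge2$ with probability tending to 1. So Theorem 3.1(b) shows that $|\Gamma_{c/n}|/\sqrt n$ is bounded in probability. The claim follows because $\Pr[5s^*>c/n]\to e^{-c/5}$ and $c$ is arbitrary. ∎

### 4.2 The Typical Margin

**Theorem 4.3.** *For $s\ge0$, let $x(s)$ be the unique solution in $(0,1]$ of*
$$4\sqrt x-x^2=3e^{-s}.$$
*The fraction of agents whose lexislack margin exceeds $s$ converges in probability to $x(s)$, uniformly in $s\ge0$.*

The limiting median margin is thus $\log\frac{3}{2\sqrt2-1/4}\approx0.151$. At the extremes, $1-x(s)\sim\sqrt{2s}$ as $s\to0$, and $x(s)\sim\frac9{16}e^{-2s}$ as $s\to\infty$.

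*Proof.* The number of singleton blocks of $\Pi_s$ lies between $X_s$ and $C_s$. By Lemma 4.1(b), it suffices to study $x_n(s)=X_s/n$. By monotonicity, and since $x(s)\to0$, it suffices to work on a fixed interval $[0,T]$. Put $\omega_n(s)=W_s/n$ and $\rho_n(s)=R_s/n$. We claim that
$$\omega_n+x_n=2+\rho_n+o(1),\qquad \rho_n(s)=\int_0^s\omega_n+o(1),\qquad \omega_nx_n=e^{-s}+o(1),\tag{10}$$
where the errors tend to zero in probability, uniformly on $[0,T]$.

The first relation follows from (4) and Lemma 4.1(b). For the second, $R_s-\int_0^sW_t\,dt$ is a martingale with variance $\mathbb ER_T=O(n)$ at time $T$, and Doob's inequality applies.

For the third, consider the martingale $Z_s=e^sX_sW_s/n^2$, which starts at 1. A round of size $K$ changes $XW$ by at most $KW$. The sizes of the rounds up to time $T$ sum to at most $W_T$. If $K_{\max}$ is the largest of them, the quadratic variation therefore satisfies
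$$[Z]_T\le e^{2T}n^{-4}\,W_T^3K_{\max}.$$
Lemma 4.1(a), the bound $K\le n$, and $\mathbb ER_T=O(n)$ give $\mathbb EK_{\max}^2=O(n^{4/3})$. By (9) and Cauchy–Schwarz, $\mathbb E[Z]_T=O(n^{-1/3})$. Doob's inequality completes the proof of (10).

We have $\omega_n\ge1\ge x_n$, and $\rho_n(T)$ is bounded in probability. So the sum and product in (10) give $\omega_n=\Psi(s,\rho_n)+o(1)$, where
$$\Psi(s,\rho)=\tfrac12\Big(2+\rho+\sqrt{(2+\rho)^2-4e^{-s}}\Big).$$
For $\rho\ge0$ and $s>0$, we have $0\le\partial_\rho\Psi\le(1-e^{-s})^{-1/2}$. This bound is integrable on $[0,T]$. Hence, if $\rho\ge0$ solves $\rho(s)=\int_0^s\Psi(t,\rho(t))\,dt$, Gronwall's inequality shows that $\rho_n\to\rho$ uniformly in probability.

We now exhibit a solution. Let $z=\sqrt{x(s)}$, so that $z(4-z^3)=3e^{-s}$. Put
$$\omega=\frac{4-z^3}{3z},\qquad \rho=\omega+z^2-2.$$
Then $\omega z^2=e^{-s}$ and $\omega\ge z^2$, so $\omega=\Psi(s,\rho)$. Moreover $\rho(0)=0$, and
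$$\frac{d\rho}{dz}=-\frac{4(1-z^3)}{3z^2},\qquad \frac{ds}{dz}=-\frac{4(1-z^3)}{z(4-z^3)}.$$
Thus $d\rho/ds=\omega$ for $s>0$, as required. It follows that $\omega_n\to\omega$ and $x_n\to e^{-s}/\omega=x(s)$. ∎

Under lexislack, every agent almost surely has a positive margin. The maximin rule behaves very differently, as we prove in Appendix A.2.

**Proposition 4.4.** *Under the maximin rule, the expected number of agents with positive margin is exactly $1+\frac12+\dots+\frac1n$.*

## 5 Optimality under Noise

Suppose the true values are $v_{ir}+\xi_{ir}$, where the $\xi_{ir}$ are i.i.d. with a log-concave density $\mu$ and are independent of $v$. Examples are Gaussian, uniform, Laplace, and logistic noise of any scale. For fixed $v$, let $\mathsf{EFrate}_\mu(\tau,p)$ be the probability that $(\tau,p)$ is envy-free under $v+\xi$.

Let $G(t)=\Pr[\xi'-\xi>t]$ for independent $\xi,\xi'\sim\mu$. For $n\ge5$, define the *noise level* $\theta>0$ by $G(\theta)=n^{-1/2}$.

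**Theorem 5.1.** *Let $\eta=(\log n)^{-1/2}$. There is a sequence $\delta_n\to0$ such that, with probability tending to 1 over $v$, the following hold for all log-concave densities $\mu$ simultaneously.*

*(a) If $\theta\le(1-\eta)s^*$, then $\mathsf{EFrate}_\mu(\mathrm{lexislack}(v))\ge1-\delta_n$.*

*(b) If $\theta\ge(1+\eta)s^*$, then every allocation has $\mathsf{EFrate}_\mu\le\delta_n$.*

*Consequently,*
$$\sup_\mu\ \mathbb E_v\Big[\sup_{(\tau,p)}\mathsf{EFrate}_\mu(\tau,p)-\mathsf{EFrate}_\mu(\mathrm{lexislack}(v))\Big]\longrightarrow0.$$

We use the fact that convolutions and marginals of log-concave functions are log-concave [Prékopa, 1973]. It implies that $G$ and $1-G$ are log-concave. Part (b) must cover all room assignments, for which we use the following lemma.

**Lemma 5.2.** *Suppose the assignments $\tau$ and $\tau'$ differ for exactly $m\ge1$ agents, and the welfare of $\tau$ minus that of $\tau'$ is at most $mt$. Then $\mathsf{EFrate}_\mu(\tau,p)\le(1-G(t))^m$ for every $p$.*

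*Proof.* For each of these agents, let $d_i=(v_{i\tau(i)}-p_{\tau(i)})-(v_{i\tau'(i)}-p_{\tau'(i)})$. Prices cancel in the sum, so $\sum_i d_i\le mt$. Under noise, agent $i$ weakly prefers $\tau(i)$ to $\tau'(i)$ with probability $1-G(d_i)$. These events are independent. Since $1-G$ is log-concave and nondecreasing, $\prod_i(1-G(d_i))\le(1-G(t))^m$. ∎

*Proof of Theorem 5.1.* By Theorem 4.2, with probability tending to 1,
$$L\ge\sqrt n/\log n\qquad\text{and}\qquad|\Gamma_{5s^*}|\le\sqrt n\log n.$$
Fix such a profile. The function $\log(2G)$ is concave and vanishes at 0, so
$$G(\lambda\theta)\le\tfrac12(2n^{-1/2})^\lambda\ \text{ for }\lambda\ge1,\qquad G(\lambda\theta)\ge\tfrac12(2n^{-1/2})^\lambda\ \text{ for }0\le\lambda\le1.\tag{11}$$

(a) Here $s^*\ge(1+\eta)\theta$. By a union bound and (11), the probability of envy under lexislack is at most
$$|\Gamma_{5s^*}|\,G(s^*)+n^2G(5s^*)\le2n^{-\eta/2}\log n+16n^{-1/2}\longrightarrow0.$$

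(b) Let $\sigma$ be the optimal assignment, and let $(\tau,p)$ be any allocation. If $\tau$ and $\sigma$ differ for at least $n^{1/4}$ agents, Lemma 5.2 with $\tau'=\sigma$ and $t=0$ gives the bound $2^{-n^{1/4}}$.

Otherwise, obtain $\tau'$ from $\sigma$ by giving each agent on the cycle $\Gamma_{s^*}$ her successor's room. The welfare of $\tau'$ is $Ls^*$ below the optimum. It differs from $\tau$ for $m\ge L-n^{1/4}$ agents. For large $n$, we have $m\ge\sqrt n/(2\log n)$ and
$$\frac{Ls^*}m\le\frac{\theta}{(1+\eta)(1-n^{-1/4}\log n)}\le(1-\eta/2)\theta.$$
By (11), $G((1-\eta/2)\theta)\ge\frac12n^{-1/2+\eta/4}$. Lemma 5.2 now gives
$$\mathsf{EFrate}_\mu(\tau,p)\le\exp\Big(-\frac{n^{\eta/4}}{4\log n}\Big)\longrightarrow0.$$

For the last assertion, fix $\mu$. One of (a) and (b) applies unless $\log(ns^*)$ lies in a deterministic interval of length $O(\eta)$. Since $\log(ns^*)$ has a continuous limit law, the probability of this tends to zero uniformly over such intervals. ∎

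For Gaussian noise with standard deviation $\varepsilon$, we have $\theta\sim\varepsilon\sqrt{2\log n}$. So if
$$\varepsilon=\frac{c}{n\sqrt{2\log n}},$$
the expected envy-free rates of lexislack and of the best allocation both tend to $e^{-c}$. For uniform noise on $[-\varepsilon,\varepsilon]$, the same holds with $\varepsilon=c/(2n)$.

An arbitrary maxislack allocation does not have this guarantee. Hold the rents on the cycle $\Gamma_{s^*}$ fixed, and maximize the sum of the other rents subject to slack at least $s^*$. Every agent then has margin exactly $s^*$, so the envy-free rate is at most $(1-G(s^*))^n$. In the Gaussian example, $G(s^*)=n^{-(ns^*)^2/(2c^2)+o(1)}$. The expected envy-free rate of this maxislack allocation is therefore at most $e^{-\sqrt2c}+o(1)$.

## 6 Normalized Valuations

On Spliddit, each agent's values sum to the rent. In the *normalized model*, the rows of $v$ are independent and uniform on $\{y\in\mathbb R_+^n:\sum_r y_r=1\}$.

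**Theorem 6.1.** *A normalized profile $v$ and a logit profile $g$ can be coupled so that, with probability tending to 1, the profiles $nv$ and $g$ have the same optimal assignment and the same $\Gamma_s$ for all $s\le\frac16\log n$. Hence Theorems 4.2, 4.3, and 5.1 hold for $nv$.*

In particular, $n^2$ times the optimal slack of $v$ is asymptotically standard exponential. The proof rests on two lemmas, proved in Appendices A.3 and A.4. The first shows that only high values matter, and the second that the two models have nearly the same high values.

**Lemma 6.2.** *In the logit model, with probability tending to 1, every envy-free allocation satisfies $u_i+p_r\ge\log n-2\log\log n-3$ for all $i$ and $r$.*

**Lemma 6.3.** *Let $h=\frac45\log n$. The total variation distance between the arrays $(\max\{nv_{ir},h\})_{i,r}$ and $(\max\{g_{ir},h\})_{i,r}$ tends to zero.*

*Proof of Theorem 6.1.* Put $T=\frac16\log n$, and let $(\sigma,p)$ be the lexislack allocation of $g$. By the lemmas, we can couple the profiles so that, with probability tending to 1, the two arrays agree and $u_i+p_r>h+T$ for all $i,r$.

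On this event, the assigned values exceed $h$, so they agree in $g$ and $nv$. An entry at which the profiles differ is at most $h$ in both, so its arc has slack greater than $T$ in both. Thus, for $nv$, the allocation $(\sigma,p)$ has positive slack and is $T$-balanced. Positive slack makes $\sigma$ the unique optimal assignment, and Lemma 2.1 identifies the graphs $\Gamma_s$ for $s\le T$.

Theorems 4.2 and 4.3 follow for $nv$, since $T\to\infty$. The proof of Theorem 5.1 used the distribution of the profile only through Theorem 4.2 and the cycle $\Gamma_{s^*}$. ∎

## 7 Future Directions

Theorem 3.1 and Proposition 4.4 hold for every $n$, but our optimality result is asymptotic, and real households are small. It would be useful to bound the loss of lexislack for three or four agents. Theorem 5.1 also leaves open the multiplicative noise and the expected envy objective that Peters et al. consider.

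Both of our valuation models have exponential upper tails after rescaling. For other distributions, such as independent uniform values, we do not know the limit law of the margins.

## A Omitted Proofs

### A.1 Rooted Prices

Let $U\subseteq N$ have size $k\ge1$. Call envy-free prices *$U$-rooted* if the agents in $U$ have equal utility, and the arcs of slack zero form a spanning forest directed toward the root set $U$.

Let $u$ be the utilities at such prices, and let $u'$ be the utilities at any envy-free prices $p'$. A forest arc $(i,j)$ has $\Delta_{ij}(p')=(u_i'-u_i)-(u_j'-u_j)\ge0$. Following the forest from $i$ to its root gives
$$u_i'-u_i\ \ge\ u'_{\mathrm{root}(i)}-u_{\mathrm{root}(i)}.\tag{12}$$
It follows that $U$-rooted prices are unique when they exist. Indeed, shift two such vectors so that their utilities agree on $U$, and apply (12) in both directions.

**Lemma A.1.** *In the logit model, on the event that $U$-rooted prices exist, let $\lambda$ be the common value of $a_i$ for $i\in U$. Then $(\lambda,(a_i)_{i\notin U},b)$ has sub-probability density*
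$$n!\,b_U\,\lambda^{k-1}e^{-k\lambda}\prod_{i\notin U}a_ie^{-a_i}.$$

*Proof.* Fix the forest. The diagonal and forest entries satisfy $v_{ij}=u_i+p_j$. After the agents in $U$ are identified, these entries form a spanning tree on agents and rooms. So the map to these entries from the distinct utilities and $p_1,\dots,p_{n-1}$ has determinant $\pm1$. By (2), the density in these coordinates is
$$n!\,e^{-a_N}\prod_i a_ib_i\prod_{(i,j)\text{ in the forest}}a_ib_j.$$
By the weighted Cayley formula, the last product sums over forests to $b_Ub_N^{n-k-1}\prod_{i\notin U}a_i$. Recall that $b_N=1$. Changing coordinates as in (1) divides the density by $\lambda\prod_{i\notin U}a_i\prod_jb_j$. ∎

We will use that $\int n!\,b_U\,db=k$.

### A.2 Proof of Proposition 4.4

Suppose $U$-rooted prices exist and $a_i<\lambda$ for all $i\notin U$. Then $U$ is the set of worst-off agents. By (12), any envy-free $u'$ with $\min_i u_i'\ge\min_i u_i$ satisfies $u'\ge u$. For a given total rent the utilities have a fixed sum, so $u'=u$. These prices are therefore the unique maximin prices, and $U$ is the set of agents with positive margin. In particular, these events are disjoint for different $U$.

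By Lemma A.1, their total probability over all sets of size $k$ is
$$\pi_k=\int_0^\infty ne^{-\lambda}\binom{n-1}{k-1}(\lambda e^{-\lambda})^{k-1}\big(1-e^{-\lambda}-\lambda e^{-\lambda}\big)^{n-k}\,d\lambda.$$
The binomial theorem gives $\sum_k\pi_k=\int_0^\infty ne^{-\lambda}(1-e^{-\lambda})^{n-1}d\lambda=1$, so the events are exhaustive. It also gives
$$\sum_k(k-1)\pi_k=\int_0^\infty\lambda\cdot n(n-1)e^{-2\lambda}(1-e^{-\lambda})^{n-2}\,d\lambda.$$
This is the mean of the second largest of $n$ independent standard exponentials, which equals $\frac12+\dots+\frac1n$. ∎

### A.3 Proof of Lemma 6.2

For $U=\{j\}$, the density in Lemma A.1 has mass 1, so $\{j\}$-rooted prices exist almost surely. By (12), they minimize $u_i+p_j=u_i-u_j+v_{jj}$ over envy-free prices, for every $i$.

At these prices, $a_i$ is Gamma distributed with shape 1 or 2, and $b_j$ is $\mathrm{Beta}(2,n-1)$. Hence
$$\Pr[a_i>t]\le(1+t)e^{-t},\qquad\Pr[b_j>t]=(1-t)^{n-1}(1+(n-1)t).$$
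So each of the events $a_i>3\log n$ and $b_j>3(\log n)/n$ has probability $O(n^{-3}\log n)$. Take a union bound over $i$ and $j$. With probability tending to 1, all envy-free prices satisfy
$$e^{-u_i-p_j}=a_ib_j\le9(\log n)^2/n\qquad\text{for all }i,j.$$
Taking logarithms proves the lemma. ∎

### A.4 Proof of Lemma 6.3

Put $\varepsilon=e^{-h}=n^{-4/5}$, and call $\max\{y,h\}$ the *censored* value of $y$. We compare both arrays with an array of censored independent standard exponentials. We use the squared Hellinger distance $H^2(P,Q)=\int(\sqrt{dP}-\sqrt{dQ})^2$. It is subadditive over products, and total variation distance is at most $H$.

*Logit values.* On $(h,\infty)$, which has exponential mass $\varepsilon$, the ratio of the logit density to the exponential density is $1+O(\varepsilon)$. The atoms at $h$ have masses $e^{-\varepsilon}$ and $1-\varepsilon$. So $H^2=O(\varepsilon^3)$ for one entry, and $H^2=O(n^{-2/5})$ for the array.

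*Normalized values.* It suffices to show that $H^2=o(1/n)$ for one row. Let $Y_1,\dots,Y_n$ be independent standard exponentials. A row of $nv$ is distributed as $nY/\sum_rY_r$, and also as $Y$ conditioned on $\sum_rY_r=n$.

Call a censored row *good* if at most $2n\varepsilon$ entries exceed $h$ and none exceeds $4\log n$. By Chernoff and union bounds, an exponential row is bad with probability $O(n^{-3})$. The same holds for a normalized row. To see this, note that $\sum_rY_r\ge n(1-n^{-1/3})$ except with probability $e^{-\Omega(n^{1/3})}$. Multiplying the two thresholds by $1-n^{-1/3}$ changes their exceedance probabilities only by a factor $1+o(1)$.

Consider a good row with $m$ entries above $h$, whose sum is $\Sigma$. By Bayes' formula, the likelihood ratio of the normalized law to the exponential law at this row is
$$\Lambda=\frac{f_{n-m}(n-\Sigma)}{\gamma_n(n)}.$$
Here $\gamma_n$ is the Gamma density of shape $n$, and $f_k$ is the density of a sum of $k$ independent exponentials, each conditioned to be at most $h$. Stirling's formula gives $\gamma_n(n)=(2\pi n)^{-1/2}(1+O(1/n))$.

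A conditioned exponential has mean $\alpha=1-O(h\varepsilon)$ and variance $\beta^2=1-O(h^2\varepsilon)$. Let $\kappa$ be its skewness and $\phi$ the standard normal density. The Edgeworth expansion for densities [Feller, 1971, Section XVI.2] states that, uniformly in $z$,
$$\beta\sqrt k\,f_k(k\alpha+z\beta\sqrt k)=\phi(z)\Big(1+\frac{\kappa(z^3-3z)}{6\sqrt k}\Big)+O(1/k).$$
Its proof by Fourier inversion gives an error constant that is uniform for large $h$. This is because the fourth moments are uniformly bounded, and the characteristic functions are uniformly $O(1/|t|)$ and converge uniformly to $(1-\mathrm it)^{-1}$.

For a good row, $k=n-m=n(1-O(\varepsilon))$, and
$$z=\frac{n-\Sigma-k\alpha}{\beta\sqrt k}=O(\sqrt n\,\varepsilon\log n)=O(n^{-3/10}\log n).$$
Using $|z|/\sqrt k\le z^2+1/k$, we obtain
$$\Lambda=1+O(z^2+h^2\varepsilon+1/n)=1+O(n^{-3/5}\log^2n).$$
Good rows therefore contribute $O(n^{-6/5}\log^4n)$ to $H^2$, and bad rows contribute $O(n^{-3})$. The total is $o(1/n)$, as required. ∎
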